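# Limits of inferring causal structures via few-variable marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaves et al. showed that entropies of two-variable marginals can reveal the direction of causation, and pointed out that conditional independencies among many variables can constrain the marginals of few. We study how far this approach can be taken. For any Bayesian network, with or without hidden variables, we give a polynomial-time algorithm that decides whether a conditional mutual information is bounded by some multiple of a given sum of pairwise mutual informations. If it is, the multiple can be taken to be one. We then show that a fully observed network reproduces the $k$-variable marginals of *every* probability density, unless it implies an independence with fewer than $k$ conditioning variables. For $n$ variables with $q$ values each, the same holds up to an error $\epsilon\le n^{-2}$ once every variable carries enough independent noise. In the worst case, $\Theta(n\log(q/\epsilon))$ noise bits per variable are necessary and sufficient.

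## I. Introduction

Causal hypotheses often have to be judged from data in which only a few variables were recorded together. The hypothesis is a directed acyclic graph (DAG), and the question is whether some distribution compatible with it has the observed marginals. For trees, pairwise mutual informations already suffice to recover the adjacencies [2].

Chaves, Luft, Maciel, Gross, Janzing and Schölkopf [1] went beyond trees. By eliminating variables from the Shannon cone, they found inequalities on two-variable entropies that distinguish the *diamond*
$$X\to Y\to Z,\qquad X\to W\to Z$$
from its reversal. They also noted that their method can turn independencies involving $\ell\gg k$ variables into constraints on $k$-variable marginals. This leaves open which DAGs have such constraints, and how robust the constraints are.

The first question leads to an implication problem: what follows from a DAG once certain variables are also known to be independent? Complete calculi exist for a DAG alone [3] and for marginal independencies alone [4], and Kenig [5] proved entropic versions of both. General premises make the problem undecidable [6]. Closest to our work is a theorem of Evans [7], who determined when two variables of a hidden-variable DAG can be equal while all other observed variables are independent of them and mutually independent. That result concerns one particular set of premises, which involves almost all observed variables at once.

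The second question is related to non-testability results. A path and a triangle on three bits can have the same pair marginals [8]. Gunsilius [9] proved Pearl's conjecture that the instrumental DAG is untestable for continuous treatments. Shah and Peters [10] showed that conditional independence of continuous variables is untestable from finitely many samples. We borrow from [9, 10] the idea of hiding information in the fine structure of a variable, and combine it with secret sharing [11]. An observer of $k$-variable marginals then plays the role of the probing adversary of [12].

### A. Results

Section III solves the implication problem for an arbitrary DAG together with an arbitrary family of mutually independent sets. Every valid implication comes from an entropic inequality with unit coefficients, and every invalid one has a counterexample built from parities. As a consequence, one can decide in polynomial time whether a latent structure constrains the pairwise mutual informations at all (Sec. IV A).

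Section IV B shows that every density has the same $k$-variable marginals as a distribution in which any $k$ variables determine all the others. This identifies the fully observed DAGs that $k$-variable marginals of densities can never refute. Adding one vertex to the diamond is enough to make its direction undetectable from pairs.

Section IV C measures how much independent noise a constraint on discrete variables can tolerate. Let $d$ be the smallest number of conditioning variables in an independence implied by the DAG. For fixed $k$ and error $\epsilon\le n^{-2}$, the worst case over DAGs is as follows.

| Order | Noise bits per variable needed to defeat all tests on $k$-variable marginals |
|---|---|
| $d<k$ | no amount suffices |
| $d=k$ | $\Theta(n\log(q/\epsilon))$ |
| $d>k$ | $\Theta(\log(nq))$ |

The lower bound in the middle row is obtained by iterating one of the diamond inequalities of [1]. The matching upper bound applies to all tests, entropic or not.

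## II. Bayesian networks and their marginals

### A. Bayesian networks

Let $G$ be a DAG with vertices $1,\dots,n$ in topological order. We often identify a vertex $v$ with its variable $X_v$. A distribution is *compatible* with $G$ if every variable is a function of its parents $\mathrm{pa}(v)$ and of its own independent randomness. Alphabets are finite, except in Sec. IV B. Logarithms are to base two.

For a set $T$ of vertices, $G_T$ denotes $G$ with all arrows leaving vertices of $T$ removed. Connected components always ignore the directions of arrows.

The $d$-separation of disjoint sets $A$ and $B$ by $C$ can be tested as follows [13]. Repeatedly delete childless vertices outside $A\cup B\cup C$, remove the arrows leaving $C$, and check that no component meets both $A$ and $B$. We write $d(G)$ for the smallest size of a set that $d$-separates two other vertices, with $d(G)=\infty$ if there is none.

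### B. Marginal scenarios and entropies

As in [1], a *marginal scenario* $\mathcal M$ is the family of sets of variables that can be observed jointly. The *$k$-marginals* are the marginals of at most $k$ variables. Throughout, $n>k\ge2$.

The *total correlation* of a set $T$ is
$$\mathcal T(T)=\sum_{t\in T}H(t)-H(T)=\sum_{t\in T}I(t:T_{<t}),\tag{1}$$
where $T_{<t}$ consists of the elements of $T$ preceding $t$. It vanishes exactly when the variables in $T$ are mutually independent. For a pair, it is the mutual information.

The distance between distributions is total variation distance. By maximal coupling and Fano's inequality, two distributions at distance $\delta$ on $N$ points satisfy
$$|H-H'|\le h(\delta)+\delta\log N,\tag{2}$$
where $h\le1$ is the binary entropy.

## III. Algorithm for bounding dependencies in any DAG

The input is a DAG $G$, a family $\mathcal F$ of vertex sets, and disjoint sets $A,B,C$. Hidden variables are simply vertices that occur in none of these sets. Put $J=A\cup B\cup C$ and start from $D=G$.

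**Step 1** *Prune.* Delete a childless vertex of $D$ that is not in $J$.

**Step 2** *Cut.* Find $T\in\mathcal F$ and a component $S$ of $D_T$ such that $S\cap J\subseteq T$ and some vertex of $S$ has a parent in $D$. Delete all arrows pointing to vertices of $S$, and delete the vertices $S\setminus T$.

**Step 3** *Separate.* Once neither of the first two steps applies, accept if no component of $D_C$ meets both $A$ and $B$. Otherwise reject.

Each use of Step 1 or 2 deletes a vertex or makes one parentless. There are thus at most $2n$ uses, and the running time is polynomial in $n$ and $|\mathcal F|$. For empty $\mathcal F$, the algorithm is $d$-separation. Step 2 is a relative of the graph reductions in [7, 14].

As an example, take observed variables $a,b,u,v$ and hidden variables $U_1,U_2$ with arrows
$$a\to b,\qquad u\leftarrow b\to v,\qquad a\leftarrow U_1\to u,\qquad a\leftarrow U_2\to v.$$
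This DAG implies no conditional independence among the observed variables. Let $\mathcal F=\{\{a,b\},\{b,u\}\}$, $A=\{u\}$, $B=\{v\}$ and $C=\emptyset$. The algorithm cuts $S=\{b\}$, prunes $a$, cuts $S=\{U_1,u\}$, and accepts. The following theorem then gives
$$I(u:v)\le I(a:b)+I(b:u).$$

**Theorem 1.** *If the algorithm accepts, every distribution compatible with $G$ satisfies*
$$I(A:B|C)\le\sum_{T\in\mathcal F}\mathcal T(T).\tag{3}$$
*If it rejects, some compatible distribution has $I(A:B|C)\ge1$ and $\mathcal T(T)=0$ for all $T\in\mathcal F$.*

In particular, the answer does not depend on the order of the steps. The proof uses one estimate twice.

**Lemma 2.** *Let $D$ be a subgraph of $G$, let $T$ be a set of its vertices, and let $S$ be a union of components of $D_T$. Every distribution satisfies*
$$H(S\cup T)\le\sum_{v\in S}H(v|\mathrm{pa}_D(v))+\sum_{t\in T\setminus S}H(t|T_{<t}).$$

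*Proof.* Expand the left side by the chain rule in topological order. The parents of each $v\in S$ lie in $S\cup T$ and precede $v$. Dropping conditioning variables therefore gives the right side. ∎

*Proof of Theorem 1.* Suppose first that the algorithm accepts, and fix a compatible distribution. For a subgraph $D$ with vertex set $V$, define
$$\Delta(D)=\sum_{v\in V}H(v|\mathrm{pa}_D(v))-H(V).$$
Initially $\Delta(G)=0$. Pruning $v$ changes $\Delta$ by $H(v|V\setminus v)-H(v|\mathrm{pa}_D(v))\le0$.

Consider a cut, and put $T'=T\cap V$ and $M=S\setminus T$. Vertices outside $S$ have no parents in $M$, so their parent sets are unchanged. Hence $\Delta$ changes by
$$\sum_{t\in S\cap T}H(t)-\sum_{v\in S}H(v|\mathrm{pa}_D(v))+H(M|V\setminus M).$$
By Lemma 2 and the chain rule for $H(T')$,
$$H(M|V\setminus M)\le H(S\cup T')-H(T')\le\sum_{v\in S}H(v|\mathrm{pa}_D(v))-\sum_{t\in S\cap T}H(t|T'_{<t}).$$
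The increase of $\Delta$ is therefore at most $\sum_{t\in S\cap T}I(t:T_{<t})$.

Each $t\in S\cap T$ had a parent before the cut. Otherwise it would be isolated in $D_T$, and $S=\{t\}$ would not qualify for Step 2. After the cut it has none, so each vertex is charged at most once during the whole run. By (1), the final graph satisfies $\Delta(D)\le\sum_{T\in\mathcal F}\mathcal T(T)$.

Split its vertex set into two unions of components of $D_C$, say $V_A\supseteq A$ and $V_B\supseteq B$. Applying Lemma 2 to both and adding gives
$$H(V_A\cup C)+H(V_B\cup C)\le\sum_{v\in V}H(v|\mathrm{pa}_D(v))+H(C).$$
Thus $I(A:B|C)\le I(V_A:V_B|C)\le\Delta(D)$, which proves (3).

Now suppose that the algorithm rejects. As in [3, 7], the counterexample uses parities. Add to the final graph $D$ a vertex $\infty$ and an arrow $j\to\infty$ for every $j\in J$. Every vertex of $D$ now has an outgoing arrow.

In topological order, each vertex $v$ of $D$ labels its outgoing arrows with bits. It chooses them uniformly, subject to their sum modulo two being equal to the sum on its incoming arrows. Let $X_v$ be the tuple of outgoing bits, and let all deleted variables be constant. This distribution is compatible with $G$.

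The labeling is uniform on the vector space defined by these parity equations. For a set $S$ of vertices of $D$, let $\partial S$ be the set of arrows with exactly one end in $S$, including arrows to $\infty$. The linear relations obeyed by the labeling are the sums of the defining equations. They are therefore exactly the statements that the bits on some $\partial S$ sum to zero.

Let $T\in\mathcal F$, and suppose that $\partial S$ contains only arrows leaving vertices of $T$. Then $S$ is a union of components of $D_T$, and $S\cap J\subseteq T$. Since Step 2 does not apply, no vertex of $S$ has a parent. The relation for $S$ is thus a sum of relations for parentless vertices of $T$, each involving a single variable. It follows that $X_T$ is uniform on a product of subspaces, so $\mathcal T(T)=0$.

Finally, let $S$ be a component of $D_C$ meeting both $A$ and $B$. Let $\alpha$ be the sum of the bits on the arrows from $A\cap S$ to $\infty$. This is a function of $X_A$. By the relation for $S$, it is also a function of $(X_B,X_C)$.

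Take a path in $D_C$ from $A\cap S$ to $B\cap S$ and close it into a cycle through $\infty$. Flipping all bits on this cycle preserves the distribution, leaves $X_C$ unchanged, and flips $\alpha$. Hence $I(A:B|C)\ge H(\alpha|X_C)=1$. ∎

The proof of (3) uses only the polymatroid axioms. Non-Shannon inequalities therefore add no bounds of this form, and the elimination procedure of [1] is complete for them.

## IV. Applications

### A. Conditions on pairwise mutual informations

If a latent structure constrains the pairwise mutual informations in any way, linear or not, then it obeys a constraint of one simple type.

**Corollary 3.** *For every DAG with hidden variables, exactly one of the following holds, and one can decide in polynomial time which.*

1. *Every assignment of nonnegative numbers to the observed pairs is the list of mutual informations of a compatible distribution.*
2. *For some observed pair $\{u,v\}$, all compatible distributions satisfy $I(u:v)\le\sum I(a:b)$, where the sum runs over the other observed pairs.*

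*Proof.* The alternatives clearly exclude each other. For each observed pair $u<v$, run the algorithm with $A=\{u\}$, $B=\{v\}$, $C=\emptyset$, and with $\mathcal F$ consisting of all other observed pairs. If any run accepts, the second alternative holds.

Otherwise, for each pair, Theorem 1 gives a distribution in which only that observed pair is dependent. The vertex $v$ comes last in the final graph, so no other variable uses its value. Erasing $X_v$ with a suitable probability therefore preserves compatibility and scales $I(u:v)$ by any factor in $[0,1]$. Independent products of compatible distributions are compatible, and their mutual informations add. This gives the first alternative. ∎

### B. Hiding the direction of causation

We now pass from entropies to the marginal distributions themselves, beginning with real-valued variables.

**Theorem 4.** *Let $P$ be a distribution on $\mathbb R^n$ with a density, and let $\mathcal M$ be a marginal scenario covering all variables. There is a distribution $Q$ that agrees with $P$ on every member of $\mathcal M$ and has the following property. Whenever $K$ is not a proper subset of a member of $\mathcal M$, all variables are $Q$-almost surely measurable functions of $X_K$.*

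In particular, one can keep all $k$-marginals while any $k$ variables determine the rest. Completely dependent couplings of one-variable marginals are classical [15], as is the finite analogue for independent uniform marginals [16].

*Proof.* Map each coordinate to $(0,1)$ by a diffeomorphism. Let $\mathcal A$ be the set of distributions on $[0,1]^n$ that have a density and the prescribed marginals. Its weak closure $\overline{\mathcal A}$ is a nonempty compact metrizable space, and its elements still have these marginals.

For $K$ as in the statement and $v\notin K$, put
$$e(Q)=\inf_f\mathbb E_Q|X_v-f(X_K)|,$$
where $f$ ranges over continuous functions. As an infimum of continuous functionals, $e$ is upper semicontinuous. Continuous functions are dense in $L^1(Q_K)$, so allowing bounded measurable $f$ gives the same infimum. Moreover, $e(Q)=0$ exactly when $X_v$ is almost surely a function of $X_K$.

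By Baire's theorem, it suffices to show that the open set $\{e<\gamma\}$ is dense in $\overline{\mathcal A}$ for all $K$, $v$ and $\gamma>0$. So let $Q\in\mathcal A$ have density $\rho$, and fix an integer $m>2/\gamma$. For a large integer $L$ and $i\in K$, write
$$x_i=\frac1L\Big(b_i+\frac{j_i+r_i}{m}\Big),\qquad b_i\in\{0,\dots,L-1\},\quad j_i\in\{0,\dots,m-1\},\quad r_i\in[0,1).$$
Regard $j$ as an element of $\mathbb Z_m^K$. Let $y=(b,r)$, and let $z$ collect the variables outside $K$. Define
$$\rho_*(y,z)=\min_j\rho(y,j,z).$$

Each of the $m^{|K|}$ shifts $\tau$ of $j$ preserves Lebesgue measure and moves every coordinate by at most $1/L$. Approximating $\rho$ in $L^1$ by continuous functions shows that
$$\|\rho-\rho_*\|_1\le\sum_\tau\|\rho-\rho\circ\tau\|_1\longrightarrow0\qquad(L\to\infty).$$

For each $y$, the measure $\rho_*(y,z)\,dz$ gives $x_v$ an atomless law. Cut $[0,1]$ at its quantiles into intervals $I_a(y)$, $a\in\mathbb Z_m$, of equal mass. If the measure vanishes, use intervals of equal length. With $a(j)=\sum_{i\in K}j_i$, set
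$$\rho'=\rho-\rho_*+m\,\rho_*\,\mathbf 1\big[x_v\in I_{a(j)}(y)\big].$$

This function is nonnegative. The difference $\rho'-\rho$ vanishes when averaged over any single $j_i$, and also when integrated over $z$. Every member of $\mathcal M$ either misses an element of $K$ or equals $K$. Hence $\rho'$ is the density of some $Q'\in\mathcal A$.

The law of $(y,z)$ is unchanged, so $Q'\to Q$ weakly as $L\to\infty$. Taking $f(x_K)$ to be the midpoint of $I_{a(j)}(y)$, and noting that these intervals have average length $1/m$, gives
$$e(Q')\le\|\rho-\rho_*\|_1+1/m<\gamma$$
for large $L$. ∎

**Corollary 5.** *For a fully observed DAG $G$ with any fixed topological order, the following are equivalent.*

1. $d(G)\ge k$.
2. *Every vertex $v$ has at least $\min(k,v-1)$ parents.*
3. *Every density on $\mathbb R^n$ has the same $k$-marginals as some distribution compatible with $G$.*

*Proof.* A vertex violating 2 is $d$-separated from an earlier non-parent by its fewer than $k$ parents. So 1 implies 2.

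Under 2, the first $k$ vertices form a complete DAG. In the distribution of Theorem 4, every later variable is a function of its parents. This gives 3.

Suppose that $S$ $d$-separates $u$ and $v$, with $|S|<k$. Take a nondegenerate Gaussian in which $X_u,X_v$ is the only correlated pair. A compatible distribution with the same $k$-marginals would have $X_u$ independent of $X_S$, and independent of $X_v$ given $X_S$. Then $X_u$ would be independent of $X_v$, a contradiction. So 3 implies 1. ∎

For an illustration, add to the diamond a vertex $V$ with parents $X,Y$ and children $W,Z$. The resulting DAG and its reversal both satisfy condition 2 with $k=2$. They are not Markov equivalent, since the nonadjacent vertices $Y$ and $W$ collide at $Z$ in one and at $X$ in the other. Yet each of them reproduces the pair marginals of every density.

Theorem 4 also applies to hidden variables. Given a density for $(Z,X,Y)$, add an independent uniform $U$ and take $\mathcal M=\{\{Z,X,Y\},\{Z,U\}\}$. Then $X$ becomes a function of $(Z,U)$ and $Y$ a function of $(X,U)$. This recovers, for densities, the untestability of the instrumental DAG [9].

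### C. Quantifying noise tolerance

From now on, $G$ is fully observed. For discrete variables, constraints survive even when $d(G)\ge k$. For example, if $S$ $d$-separates $u$ and $v$, then $I(u:v)\le\sum_{t\in S}H(t)$. Such a test loses its force when the variables also record irrelevant randomness. We ask how much of it the best possible test can tolerate.

Let $P$ be a distribution on $\{0,\dots,q-1\}^n$. Write $P^{(s)}$ for the distribution obtained by appending $s$ independent uniform bits to each variable. We call the two parts of a variable its *signal* and its *noise*. Appending noise does not affect compatibility with any DAG.

The *noise tolerance* $\sigma(G)=\sigma_k(G;q,\epsilon)$ is the least $s$ with the following property. For every $P$, some $Q$ on the alphabets of $P^{(s)}$ is compatible with $G$ and has each $k$-marginal within distance $\epsilon$ of that of $P^{(s)}$. The property then holds for all larger $s$ as well.

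**Theorem 6.** *Let $q\ge2$ and $0<\epsilon<1/4$.*

*(a) If $d(G)<k$, then $\sigma(G)=\infty$.*

*(b) If $d(G)\ge k$, then $\sigma(G)\le n\lceil k\log(nq)+\log(1/\epsilon)\rceil$.*

*(c) If $d(G)>k$, then $\sigma(G)\le\lceil k\log(nq)\rceil$, and the marginals can be matched exactly.*

*(d) There are constants $c_k>0$ and $n_k$ such that, for every $n\ge n_k$, some $n$-vertex DAGs $G,G'$ with $d(G)=k$ and $d(G')=k+1$ satisfy*
$$\sigma(G)\ge c_k\,n\log(q/\epsilon),\qquad\sigma(G')\ge c_k\log(nq)$$
*for all $q\ge2$ and $\epsilon\le n^{-2}$.*

Since $\epsilon\le n^{-2}$ implies $\log n\le\frac12\log(1/\epsilon)$, the bounds in (d) match (b) and (c) up to factors depending only on $k$. The proof is in the Supplemental Material. Here we derive the inequality responsible for the factor $n$.

The *ladder* begins with a complete DAG on a set $R$ of $k$ vertices. It has a vertex $B_1$ and blocks $A_1,\dots,A_m$ of $k-1$ vertices each, and all these vertices have parent set $R$. For $t=1,\dots,m$, a further vertex $B_{t+1}$ has parent set $A_t\cup\{B_t\}$. By Corollary 5, the ladder has $d(G)=k$.

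**Lemma 7.** *Every distribution compatible with the ladder satisfies*
$$\sum_{t=1}^m\big[I(A_t:B_t)-I(A_t:B_{t+1})\big]\le H(B_1).\tag{4}$$

*Proof.* We have $I(R:B_{t+1}|A_tB_t)=0$ and $I(A_t:B_t|R)=0$. Using these in turn,
$$\begin{aligned}I(R:B_{t+1})&\le I(A_t:B_{t+1})+I(R:B_{t+1}|A_t)\\&\le I(A_t:B_{t+1})+I(R:B_t|A_t)\\&=I(A_t:B_{t+1})+I(R:B_t)-I(A_t:B_t).\end{aligned}$$
This is the third inequality in Eq. (6) of [1], for the diamond $(X,Y,W,Z)=(R,B_t,A_t,B_{t+1})$. Sum over $t$ and use $I(R:B_1)\le H(B_1)$. ∎

Only $k$-marginals occur in (4), and noise affects only its right side. Suppose that the vertices of $A_t$ and $B_t$ share a uniform signal, independently for each $t$. Then $P^{(s)}$ violates (4) as long as $s<(m-1)\log q$.

An inequality $\sum_Tc_TH(T)\ge0$ is unaffected by noise when it is *balanced* [17], that is, when $\sum_{T\ni v}c_T=0$ for every $v$. Five of the six inequalities that orient the diamond in [1] are balanced. Theorem 6 shows when such inequalities exist.

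**Corollary 8.** *A fully observed DAG satisfies a balanced inequality on $k$-marginals that is not valid for all distributions if and only if $d(G)<k$.*

*Proof.* If $S$ $d$-separates $u$ and $v$ with $|S|<k$, take $I(u:v)\le I(u:S)$.

If $d(G)\ge k$, fix any $P$ and let $Q$ and $s$ be given by Theorem 6(b). A balanced expression has the same value on $P$ and $P^{(s)}$. By (2), its value on $Q$ differs from this by $O(h(\epsilon)+\epsilon(s+\log q))$, which tends to zero with $\epsilon$. A balanced inequality valid for $G$ therefore holds for $P$. ∎

## V. Statistical tests

Consider a level-$\alpha$ test of compatibility with a DAG having $d(G)\ge k$. It receives $N$ independent samples and may inspect $k$ variables of each, chosen on the basis of earlier samples.

By Corollary 5, its power against any distribution with a density is at most $\alpha$, for every $N$. For discrete variables, couple the samples from $P^{(s)}$ one at a time with those from the distribution $Q$ of Theorem 6(b). With $s$ as in that bound, the power against $P^{(s)}$ is at most $\alpha+N\epsilon$. The number of samples needed to reject thus grows exponentially in $s/n$, whatever the test statistic.

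## VI. Conclusions

For bounds on a conditional mutual information by total correlations, the entropic method of [1] is complete, and a polynomial-time graph reduction can replace variable elimination. For fully observed DAGs, constraints on $k$-marginals that withstand arbitrary noise exist exactly when some independence has fewer than $k$ conditioning variables. Among the remaining DAGs, the iterated diamond inequality yields the largest possible noise tolerance, up to a factor depending on $k$.

These results do not describe the full marginal entropy cone, and the lower bounds in Theorem 6 concern the worst DAG of each class. The distributions in Theorem 4 are typically singular, so smoothness or parametric assumptions may restore testability. Determining the noise tolerance of each individual DAG, with or without hidden variables, remains open.

## Supplemental Material

We prove the four parts of Theorem 6 in order. The signal of vertex $v$ is $X_v$, and the whole variable, including its noise, is $Y_v$.

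### A. Proof of part (a)

Let $S$ $d$-separate $u$ and $v$, with $|S|<k$. Under $P$, let $X_u=X_v$ be a fair bit and let all other signals be zero. Suppose that a compatible $Q$ approximates the $k$-marginals of $P^{(s)}$.

Then $(X_u,Y_S)$ is within $\epsilon$ of a law in which $X_u$ is a fair bit independent of $Y_S$. Since $X_u$ and $X_v$ are independent given $Y_S$, we get $Q(X_u=X_v)\le\frac12+\epsilon$. The pair marginal requires this probability to be at least $1-\epsilon$, contradicting $\epsilon<1/4$. ∎

### B. Proof of part (b)

The distributions with the same $k$-marginals as $P$ form a polytope defined by nonnegativity and $\binom nkq^k$ equations. Replacing $P$ by a vertex of this polytope, we may assume that its support has size $M<(nq)^k$.

Let $\mathbb F$ be the field with $2^\beta$ elements, where $\beta=\lceil k\log(nq)+\log(1/\epsilon)\rceil$. For every $v>k$, Corollary 5 lets us choose a set $K_v$ of $k$ parents. Let $\mathcal K$ be the family of distinct sets among them. The noise of each vertex will consist of one field element for every $K\in\mathcal K$, hence of at most $n\beta$ bits.

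Draw the signals $\omega=(X_1,\dots,X_n)$ from $P$.

*Keys.* For each $K\in\mathcal K$ we construct a key $N_K$ that is almost independent of $X_K$ and, together with $X_K$, determines $\omega$. This is a finite form of the standard functional representation of a conditional distribution.

For each value $x_K$ of positive probability, partition $\mathbb F$ into blocks, one for every support point $\omega$ extending $x_K$. Give the block of $\omega$ at least $\lceil(|\mathbb F|-M)P(\omega|x_K)\rceil$ elements. This is possible because these numbers sum to at most $|\mathbb F|$. Given $\omega$, draw $N_K$ uniformly from its block, independently for different $K$.

Then $(X_K,N_K)$ determines $\omega$. Given $x_K$, each value of $N_K$ has probability at most $1/(|\mathbb F|-M)$. Its conditional law is therefore within $M/|\mathbb F|\le\epsilon$ of uniform.

*Shares.* Fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$. On polynomials of degree less than $k$, let $\mathrm{ev}_u$ be evaluation at $\alpha_u$. Any $k$ of these functionals are linearly independent. For $K\in\mathcal K$ with largest element $w$, choose
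$$\lambda_K=\sum_{u\in K\setminus w}c_u\,\mathrm{ev}_u$$
outside $\operatorname{span}\{\mathrm{ev}_u:u\in U\}$ for every $(k-1)$-set $U\ne K\setminus w$. Each such $U$ excludes a proper subspace of the candidates, and there are fewer than $|\mathbb F|$ such sets. So a choice exists.

Draw independent uniform polynomials $f_K$ of degree less than $k$, and define the noise symbols
$$S_{K,u}=\begin{cases}f_K(\alpha_u),&u<w,\\ N_K+\lambda_K(f_K),&u=w,\\ \text{a fresh uniform element of }\mathbb F,&u>w.\end{cases}$$
Let $Q$ be the law of the variables $Y_u=(X_u,(S_{K,u})_{K\in\mathcal K})$.

*Marginals.* Fix a $k$-set $T$, and condition on $\omega$ and all keys. For $K\ne T$, the symbols $(S_{K,u})_{u\in T}$ are jointly uniform. If $w\notin T$, this is because they involve at most $k$ evaluations of $f_K$. If $w\in T$, it is because $T\setminus w\ne K\setminus w$, so that $\lambda_K$ is linearly independent of the evaluations involved. Different sets $K$ contribute independently.

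At most one $K$ equals $T$. For that set, the symbols $S_{K,u}$ with $u\in K\setminus w$ are uniform and independent of $\omega$ and the keys, and
$$S_{K,w}=N_K+\sum_{u\in K\setminus w}c_uS_{K,u}.\tag{5}$$
The distance between $Q_T$ and $P_T^{(s)}$ is thus the distance of $(X_K,N_K)$ from the product of $P_K$ and the uniform law. It is at most $\epsilon$. If $T\notin\mathcal K$, the distance is zero.

*Compatibility.* The first $k$ vertices form a complete DAG and may have any joint law. Let $v>k$. By (5), the variables $Y_{K_v}$ determine $N_{K_v}$, and hence $\omega$. By interpolation, they also determine $f_K$ for every $K$ with $\max K\ge v$, since all elements of $K_v$ precede $v$.

To produce $Y_v$, it remains to draw the keys with $\max K=v$ from their blocks and to draw the fresh symbols with $\max K<v$. The randomness for these draws enters no earlier variable. Thus $Y_v$ is a function of $Y_{K_v}$ and independent randomness. ∎

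### C. Proof of part (c)

This is a direct use of Shamir's scheme [11]. Reduce the support of $P$ as above, and identify it with a subset of the field with $2^s$ elements, where $s=\lceil k\log(nq)\rceil$.

Draw $\omega$ from $P$, and then a uniform polynomial $f$ of degree at most $k$ with $f(0)=\omega$. Put $Y_v=(X_v,f(\alpha_v))$ for distinct nonzero field elements $\alpha_v$.

Any $k$ of these evaluations are uniform and independent of $\omega$, so the $k$-marginals are exact. Any $k+1$ of them determine all variables. Compatibility follows from Corollary 5, which gives every $v$ at least $\min(k+1,v-1)$ parents. ∎

### D. Proof of part (d) for $d(G)=k$

Take the ladder with $m=2r$, where $r=\lfloor(n-k-1)/(2k)\rfloor$. Give any remaining vertices parent set $R$. Assume that $n$ is large, and put $p=\sqrt\epsilon\le1/n$.

Let $x$ be zero with probability $1-p$ and otherwise uniform on $\{1,\dots,q-1\}$. Mark one vertex of $R$, and mark all vertices of $A_t$ and $B_t$ for even $t$. Under $P$, marked vertices have signal $x$ and all others have signal zero.

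Suppose that $Q$ is compatible and matches the $k$-marginals of $P^{(s)}$ within $\epsilon$. Let $\xi$ be the signal of the marked vertex of $R$. Below, probabilities refer to $Q$, while **entropies refer to $Q$ conditioned on $\xi\ne0$**. Put
$$\ell=s+\log q,\qquad\delta=4p,\qquad\eta=1+\delta(k+1)\ell.$$

Conditioning on a value of $\xi$ changes the law of $R$ but no other mechanism, so it preserves compatibility. Averaging Lemma 7 over the nonzero values gives
$$\sum_{t=1}^{2r}\big[I(A_t:B_t|\xi)-I(A_t:B_{t+1}|\xi)\big]\le\ell.\tag{6}$$

*The subtracted terms.* Each set $A_t\cup\{B_{t+1}\}$ contains a marked vertex, whose signal equals $\xi$ except with probability $\epsilon$. The law of $(\xi,A_t,B_{t+1})$ is therefore within $2\epsilon$ of its law under $P^{(s)}$. The same holds for $(\xi,A_t)$ and $(\xi,B_t)$.

Conditioning two laws on an event multiplies their distance by at most the reciprocal of the larger of its two probabilities. After conditioning on $\xi\ne0$, these distances are thus at most $2\epsilon/p\le\delta$. By (2), each corresponding entropy is within $\eta$ of its value for $P^{(s)}$ conditioned in the same way. Under $P^{(s)}$, the variables are independent given $\xi$. Hence
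$$I(A_t:B_{t+1}|\xi)\le4\eta,\tag{7}$$
$$H(\xi,A_t)+H(\xi,B_t)\ge2\log(q-1)+ks-2\eta.\tag{8}$$

*The positive terms.* Let $t$ be odd, and write $Z=(A_t,B_t)$. These $k$ vertices are unmarked. So $Z$ is within $\epsilon$ of the uniform law on the set $\Omega$ of its $2^{ks}$ values with zero signals.

The vertex $B_{t+1}$ is marked. Its signal is computed from $Z$ and from randomness independent of $(Z,\xi)$, and it equals $\xi$ except with probability $\epsilon$. Fixing that randomness gives a function $g$ with $Q(g(Z)\ne\xi)\le\epsilon$. The set $\Omega'=\{z\in\Omega:g(z)\ne0\}$ satisfies
$$2^{-ks}|\Omega'|\le Q(Z\in\Omega')+\epsilon\le Q(\xi\ne0)+2\epsilon\le p+3\epsilon\le2p.$$

Given $\xi\ne0$, we have $Z\in\Omega'$ and $\xi=g(Z)$ except with probability $2\epsilon/(p-\epsilon)\le\delta$. Splitting the entropy according to this event yields
$$H(\xi,Z)\le1+\log(2p\,2^{ks})+\delta(k+1)\ell=ks+\log p+1+\eta.$$
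Put $\Lambda=\log((q-1)/p)$. Combining the last bound with (8) and $H(\xi)\le\log(q-1)$ gives
$$I(A_t:B_t|\xi)\ge\Lambda-1-3\eta\qquad(t\text{ odd}).\tag{9}$$

*Summation.* Insert (7) and (9) into (6), and drop the nonnegative terms $I(A_t:B_t|\xi)$ with even $t$. We obtain $r(\Lambda-1-11\eta)\le\ell$. Since $r\delta\le2/k$,
$$r(\Lambda-12)\le\ell\,\big(1+11r\delta(k+1)\big)\le34\,\ell.$$
Finally, $\Lambda\ge\frac12\log(q/\epsilon)-\frac12$, and $\log(q/\epsilon)\ge2\log n$. For $n$ large in terms of $k$, it follows that
$$s\ge\frac{r(\Lambda-12)}{34}-\log q\ge c_k\,n\log(q/\epsilon).\qquad∎$$

### E. Proof of part (d) for $d(G')=k+1$

Let the parents of each vertex be the $k+1$ preceding vertices, or all preceding vertices if there are fewer. Then $d(G')=k+1$ by Corollary 5. With $r=\lfloor(n-k-1)/2\rfloor$, consider consecutive groups of $r$ left, $k+1$ middle and $r$ right vertices. Left and right are independent given the middle.

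Under $P$, choose $(i,c)$ uniformly from $\{1,\dots,r\}\times\{1,\dots,q-1\}$. The $i$th left and $i$th right vertices have signal $c$, and all other signals are zero.

Let $Q$ be compatible and match the $k$-marginals of $P^{(s)}$ within $\epsilon$. Define $\omega_L=(i,c)$ if the $i$th left signal is $c\ne0$ and all other left signals vanish. Define $\omega_R$ likewise. By the pair marginals and a union bound, both are defined and equal with probability at least
$$r\big(1/r-(2r-1)\epsilon\big)\ge\tfrac12.$$

By conditional independence, some function of the middle variables equals $\omega_L$ with probability at least $1/2$. Except with probability $(k+1)\epsilon$, the middle variables take one of the $2^{(k+1)s}$ values with zero signals. So there is a set $\Gamma$ of at most $2^{(k+1)s}$ pairs $(i,c)$ with
$$\tfrac12-(k+1)\epsilon\le Q(\omega_L\in\Gamma)\le\frac{|\Gamma|}{r(q-1)}+r\epsilon.$$
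The second inequality uses the one-variable marginals of the left vertices. Since $(r+k+1)\epsilon\le1/n\le1/4$, we conclude that $2^{(k+1)s}\ge r(q-1)/4$. For large $n$, this gives $s\ge c_k\log(nq)$. ∎
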